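\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Joint Training at the Algorithmic Limit\\ in the Spiked Matrix-Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spiked matrix and a spiked tensor that share a latent vector form a solvable model of multi-modal learning. An analysis by message passing has suggested that minimizing the sum of the two losses shifts the recovery thresholds, so that one modality harms the other. We determine the lowest joint loss reachable with $o(N)$ adaptive gradient queries in dimension $N$. It is given by a scalar differential equation in the weight of the tensor. The solution shows that the harm is not a property of the loss: for every fixed weight, every such algorithm that comes close to this value recovers the shared vector and the tensor at exactly the thresholds of Bayes Approximate Message Passing. Any local search also attains these thresholds if the weight of the tensor is raised slowly from zero, and below the tensor threshold this curriculum is an optimal optimizer. In contrast, there are parameters at which the curriculum recovers the tensor spike while the exact minimizer of the same loss is uncorrelated with every signal.
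\end{abstract}

\section{Introduction}

Multi-modal models are usually trained by minimizing a weighted sum of losses, one for each modality. This can go badly, and a jointly trained network may do worse than one that sees a single modality \cite{WTF,HLZ}. The cause could be the objective, which rewards fitting the noise of a difficult modality. It could also be the optimizer. To tell these apart, one has to know how far efficient algorithms can lower the objective, and what they have learned when they get there. We answer both questions in the model of Tabanelli, Mergny, Zdeborov\'a and Krzakala \cite{TMZK}.

\myparagraph{The matrix-tensor model ---} Let $u^\star,v^\star,x^\star,y^\star$ be independent standard Gaussian vectors of dimensions $N_1,\dots,N_4$, with $N_k/N_1\to\alpha_k\in(0,\infty)$. One observes
\begin{equation}
\mathbf Y_m=\sqrt{\Delta_m}\,Z_m+\frac{u^\star\otimes v^\star}{\sqrt{N_1}},\qquad
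\mathbf Y_t=\sqrt{\Delta_t}\,Z_t+\frac{u^\star\otimes x^\star\otimes y^\star}{N_1},
\end{equation}
where $Z_m,Z_t$ have independent standard Gaussian entries. Joint training minimizes
\begin{equation}
\mathcal L_\rho=\frac1{2\Delta_m}\Big\|\mathbf Y_m-\frac{u\otimes v}{\sqrt{N_1}}\Big\|_F^2+\frac1{2\rho\Delta_t}\Big\|\mathbf Y_t-\frac{u\otimes x\otimes y}{N_1}\Big\|_F^2
\end{equation}
over the spheres of radii $\sqrt{N_k}$. The choice $\rho=1$ is maximum likelihood. Put $\delta_c=\sqrt{\alpha_3\alpha_4}\,(\alpha_2-\Delta_m^2)/(\alpha_2+\Delta_m)$. According to \cite{TMZK}, Bayes Approximate Message Passing (Bayes-AMP) recovers nothing, only the matrix, or both spikes in the respective regions
\begin{equation}
\cR_0=\{\Delta_m>\sqrt{\alpha_2}\},\qquad \cR_m=\{\Delta_m<\sqrt{\alpha_2},\ \Delta_t>\delta_c\},\qquad \cR_t=\{\Delta_t<\delta_c\}.
\end{equation}
A sequential spectral method, which corresponds to $\rho=\infty$, has the same thresholds. As a proxy for descent on $\mathcal L_\rho$, the same paper studies a second iteration, ML-AMP. Its thresholds are strictly worse for every finite $\rho$, and the authors conclude that joint risk minimization impairs recovery.

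\myparagraph{Main results ---} We study all algorithms that make $o(N_1)$ adaptive gradient queries, with unlimited computation between queries. We call them first-order algorithms.
\begin{enumerate}[label=\roman*)]
\item We compute the lowest value of $\mathcal L_\rho$ that they can reach, and we reach it in polynomial time (Theorem~\ref{th:value}). The formula covers all three regions, including the hard phase. It excludes only parameters at which the Bayes-AMP fixed point is degenerate.
\item In $\cR_0\cup\cR_m$ a simple curriculum reaches this value: raise the weight of the tensor slowly from zero, and run any local search at each stage (Theorem~\ref{th:curr}).
\item For every fixed $\rho\in(0,\infty)$, \emph{every} first-order algorithm that comes close to the lowest reachable loss recovers the matrix spike in $\cR_m$ and the tensor spike in $\cR_t$. The curriculum does so too (Theorem~\ref{th:thresholds}). The thresholds are therefore those of Bayes-AMP, and the shift found in \cite{TMZK} is due to the optimizer.
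\item The restriction to efficient algorithms matters. On nonempty open subsets of $\cR_m$ and $\cR_t$, with $\rho$ small, the exact minimizer of $\mathcal L_\rho$ recovers nothing (Theorem~\ref{th:erm}).
\end{enumerate}

The main tool is a dichotomy. A local optimum found by a first-order algorithm is either marginally stable or satisfies the fixed point equations of ML-AMP. Marginal stability gives a differential equation for the optimal loss as a function of the weight. Its initial condition is the top singular value of the matrix. Distinct solutions never meet, so a spectral outlier at weight zero leaves a strict advantage at every finite weight.

\myparagraph{Related works ---}

\textbf{Mixed spiked matrix-tensor models} with a single latent vector were studied in \cite{SM1,SM2}, through their landscapes and the dynamics of descent. The multi-modal version, its state evolutions and the sequential method are due to \cite{TMZK}, where it is also suggested to start ML-AMP from the sequential estimator.

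\textbf{Optimization of spherical spin glasses} is the closest mathematical work. Subag \cite{Sub} introduced Hessian ascent on spheres of growing radius, together with the uniform control of Hessians that we use in Lemma~\ref{lem:hess}. Raising the weight of the tensor plays a role similar to growing the radius. Huang and Sellke \cite{HS1,HS2} found the optimal energy of Lipschitz algorithms in multi-species models with an external field, as a variational problem over paths, and used scale invariance to solve it for pure models. Those models have no hidden signal. We do not claim the signal-free case of our formula as a contribution. Huang and Sellke \cite{HS3} also proved that Langevin dynamics does not find stable local optima in dimension-free time in spherical models without a field. Proposition~\ref{prop:gapped} is a counterpart for planted models and all first-order algorithms, with a different proof. Montanari and Zhou \cite{MZ} study algorithmic thresholds for risk minimization in multi-index models.

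\textbf{Optimality of Bayes-AMP} for estimation is known in matrix models among first-order methods \cite{CMW,MW} and low-degree polynomials \cite{FJSW}; see \cite{SER} for query lower bounds. Our auxiliary Lemma~\ref{lem:bayes} is of this kind. Such results bound the overlap from above. Our main conclusion bounds it from below, for every algorithm with a small training loss.

\textbf{Curricula and homotopy methods} are well established \cite{BLCW,ADGM}. Here we prove that one is optimal for the final objective.

\section{Definitions}

\myparagraph{Notations ---} Let $N=N_1$ and $\alpha_1=1$. We write $N_k=\alpha_kN$ and ignore rounding. The symbol $o(1)$ denotes a quantity that tends to zero in probability, in norm if it is a vector. ``W.h.p.'' means with probability tending to one. Inequalities and quotients of vectors are entrywise. We identify the modalities with the index sets $m=\{1,2\}$ and $t=\{1,3,4\}$, and we write $x_I=\prod_{k\in I}x_k$.

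Let $s_1,\dots,s_4$ be the four signals divided by $\sqrt{N_k}$. For $\sigma=(\sigma_1,\dots,\sigma_4)\in\prod_k\R^{N_k}$, define the overlaps $q_k=q_k(\sigma)=\ip{\sigma_k}{s_k}$ and the multilinear forms
\[
Y_e(\sigma)=\frac{\ip{\mathbf Y_e}{\bigotimes_{k\in e}\sigma_k}}{\sqrt{N\Delta_e}}=\lambda_e\,q_e+\frac{Z_e(\sigma)}{\sqrt N},\qquad \lambda_m^2=\frac{\alpha_2}{\Delta_m},\quad \lambda_t^2=\frac{\alpha_3\alpha_4}{\Delta_t}.
\]
Let $\cS$ be the product of the unit spheres. W.h.p.\ both forms are bounded on $\cS$ by a constant. At $(\sqrt{N_k}\sigma_k)_k$ with $\sigma\in\cS$, the loss $\mathcal L_\rho$ equals $-N\lambda_mH_\gamma(\sigma)$ plus a term independent of $\sigma$, where
\[
H_\gamma=Y_m+\gamma Y_t,\qquad \gamma=\frac{\lambda_t}{\rho\lambda_m}.
\]
From now on we maximize the \emph{energy} $H_\gamma$ and treat $\gamma$ as a free parameter.

\begin{definition}
A \emph{first-order algorithm} makes $o(N)$ adaptive queries and then outputs a point $\hat\sigma\in\cS$. A query at $\sigma$ returns all the partial gradients $\nabla_kY_e(\sigma)$. The algorithm may use an independent random seed and arbitrary measurable computations. We let $\Phi(\gamma)$ be the smallest number such that every first-order algorithm satisfies $H_\gamma(\hat\sigma)\le\Phi(\gamma)+o(1)$.
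\end{definition}

This class contains gradient descent, discretized Langevin dynamics, AMP and power iteration, each run for $o(N)$ steps. As a device in the proofs, we call an algorithm \emph{informed} if it is also given the signals. We write $\Phi^{\rm inf}$ for the corresponding value.

\myparagraph{Local search ---} If $A=Y_m(\sigma)$ and $B=Y_t(\sigma)$, the Lagrange multipliers $\mu_k=\ip{\nabla_kH_\gamma}{\sigma_k}$ are
\begin{equation}\label{eq:mu}
\mu=(A+\gamma B,\ A,\ \gamma B,\ \gamma B).
\end{equation}
We call $\sigma\in\cS$ a \emph{$\delta$-local maximum} if $\|\nabla_kH_\gamma-\mu_k\sigma_k\|\le\delta$ for all $k$, and
\[
\nabla^2H_\gamma[h,h]-\sum_k\mu_k\|h_k\|^2\le\delta\|h\|^2\qquad\text{whenever $h_k\perp\sigma_k$ for all $k$.}
\]
From any other point, a gradient step or a step of positive curvature raises the energy by $c\delta^3$ when $\delta$ is small. By multilinearity, Hessian-vector products can be computed from queries. Power iteration therefore finds such a step w.h.p.\ with $O_\delta(\log N)$ queries. A \emph{$\delta$-local search} is any first-order procedure that w.h.p.\ ends at a $\delta$-local maximum with energy at least that of its starting point. Repeating the step above $O(\delta^{-3})$ times is one example.

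\myparagraph{The marginal flow ---} Let $z_\pm=\sqrt{\alpha_3}\pm\sqrt{\alpha_4}$. For $z\ge z_+$ put
\[
R(z)=\frac{\sqrt{(z^2-z_+^2)(z^2-z_-^2)}}{z},\qquad G(z)=z-R(z).
\]
For $\gamma>0$, $A>0$ and $B>z_+$, define
\begin{equation}\label{eq:K}
K(\gamma,A,B)=\max_{0<f<A,\ \gamma f\le B-z_+}\Big\{A+\gamma B-\frac1f-\frac{\alpha_2}{A-f}-\gamma\,G(B-\gamma f)\Big\}.
\end{equation}
Appendix~\ref{app:stab} shows that local maxima asymptotically satisfy $K\ge0$. Let $\cD$ be the set of pairs $(\gamma,E)$ such that $K(\gamma,E-\gamma B,B)>0$ for some $B$. The \emph{marginal flow} is the differential equation on $\cD$
\begin{equation}\label{eq:ode}
E'(\gamma)=\beta(\gamma,E(\gamma)),\qquad \beta(\gamma,E)=\min\{B: K(\gamma,E-\gamma B,B)\ge0\}.
\end{equation}
Put $A_0=1+\sqrt{\alpha_2}$. The next lemma is proved in Appendix~\ref{app:stab}.

\begin{lemma}\label{lem:flow}
The set $\cD$ is open and is preserved by increasing $E$. On it, $\beta$ is smooth and decreasing in $E$. A solution of \eqref{eq:ode} started in $\cD$ exists for all larger $\gamma$. Distinct solutions never meet, and their distance does not increase. If $E_0>A_0$, then $\beta(\gamma,E)\to z_+$ as $(\gamma,E)\to(0,E_0)$.
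\end{lemma}

We write $F_{\gamma',\gamma}(E)$ for the value at $\gamma$ of the solution that equals $E$ at $\gamma'$. For $\gamma'=0$ this means the solution on $(0,\infty)$ with limit $E$ at zero. It is unique by the lemma. Corollary~\ref{cor:null} gives its existence in the cases we use.

\myparagraph{The sequential estimator ---} Let $(\sigma^{\rm s}_1,\sigma^{\rm s}_2)$ be the top singular pair of $Y_m$, and let $(\sigma^{\rm s}_3,\sigma^{\rm s}_4)$ be that of $Y_t(\sigma_1^{\rm s},\cdot,\cdot)$. Both are computed by $\log^2N$ steps of power iteration. We use the following facts from \cite{BGN} and \cite[Theorem 5.1]{TMZK}.
\begin{itemize}
\item $Y_m(\sigma^{\rm s})$ and $\max_\cS Y_m$ have the same limit $A_{\rm s}$. It equals $A_0$ if $\lambda_m^4\le\alpha_2$, in particular in $\cR_0$. Otherwise $A_{\rm s}=\sqrt{(\lambda_m^2+1)(\lambda_m^2+\alpha_2)}/\lambda_m>A_0$.
\item $Y_t(\sigma^{\rm s})$ has a limit $B_{\rm s}\ge z_+$, and $B_{\rm s}>z_+$ in $\cR_t$.
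\item The squared overlaps have a limit $r^{\rm s}$. It is zero in $\cR_0$, positive exactly in coordinates $1,2$ in $\cR_m$, and positive in $\cR_t$. It solves the equation $r=\mathsf T(r)$ below, with the tensor term deleted from the first coordinate.
\end{itemize}

\myparagraph{State evolution ---} In our normalization the Bayes state evolution of \cite{TMZK} is the monotone map
\[
\mathsf T_k(r)=\frac{\partial_k\psi(r)}{\alpha_k+\partial_k\psi(r)},\qquad \psi(r)=\lambda_m^2r_1r_2+\lambda_t^2r_1r_3r_4 .
\]
Since $r^{\rm s}\le\mathsf T(r^{\rm s})$, the iterates of $r^{\rm s}$ increase to a fixed point $r^\star$. We call parameters in $\cR_0\cup\cR_m\cup\cR_t$ \emph{regular} if the Jacobian of $\mathsf T$ at $r^\star$ has spectral radius less than one. In $\cR_0\cup\cR_m$ we have $r^\star=r^{\rm s}$, and all parameters are regular \cite[Theorem 3.1]{TMZK}.

Let $S(q)=\lambda_mq_1q_2+\gamma\lambda_tq_1q_3q_4$, $\xi(x)=x_1x_2+\gamma^2x_1x_3x_4$ and $\Xi=\nabla^2\xi(\one)$.

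\begin{definition}
An \emph{ML fixed point} at weight $\gamma>0$ is a solution $q\in[0,1]^4$ of
\begin{equation}\label{eq:ml}
q_k=\frac{f_k}{\alpha_k}\,\partial_kS(q),\qquad f_k=\frac{\alpha_k}{\sqrt{\partial_kS(q)^2+\alpha_k\,\partial_k\xi(\one)}} .
\end{equation}
Its \emph{energy} is $S(q)+\sum_kf_k\partial_k\xi(\one)$. It is \emph{convergent} if $M=\operatorname{diag}(f_k^2/\alpha_k)\,\Xi$ has spectral radius less than one. It is \emph{admissible} if it is convergent and $q_k^2\le r^\star_k$ for all $k$. We let $E_{\rm ML}(\gamma)$ be the supremum of the energies of the admissible fixed points, when there are any, and we set $E_{\rm ML}(0)=A_{\rm s}$.
\end{definition}

Equation \eqref{eq:ml} describes the fixed points of the ML-AMP state evolution of \cite{TMZK}. The matrix $M$ governs the distance between consecutive iterates of ML-AMP (Appendix~\ref{app:amp}). If $q_3=q_4=0$, then $M_{34}=M_{43}=1$, so \emph{such a fixed point is never convergent}. The shifted thresholds of \cite{TMZK} come from linearizing at these points.

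\section{The lowest reachable loss}

\begin{theorem}\label{th:value}
For regular parameters and every $\gamma>0$,
\begin{equation}\label{eq:value}
\Phi(\gamma)=\sup_{0\le\gamma'\le\gamma}F_{\gamma',\gamma}\big(E_{\rm ML}(\gamma')\big),
\end{equation}
where $\gamma'$ ranges over the weights at which $E_{\rm ML}$ is defined. For every $\varepsilon>0$, a polynomial-time algorithm with $O(\log^2N)$ queries reaches energy $\Phi(\gamma)-\varepsilon$ w.h.p. In $\cR_0\cup\cR_m$ the formula reduces to $\Phi(\gamma)=F_{0,\gamma}(A_{\rm s})$.
\end{theorem}

The upper bound rests on the following alternative, which is proved in Appendix~\ref{app:alt}.

\begin{proposition}\label{prop:alt}
Let $\lambda_m,\lambda_t\ge0$, and let $\Psi$ be $\Phi$ or $\Phi^{\rm inf}$. Then $\Psi$ is continuous and $\Psi(0)=A_{\rm s}$. For every $\gamma>0$ we have $(\gamma,\Psi(\gamma))\in\cD$, and at least one of the following holds:
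\begin{enumerate}[label=(\alph*)]
\item $\Psi$ is differentiable at $\gamma$, and $\Psi'(\gamma)=\beta(\gamma,\Psi(\gamma))$;
\item $\Psi(\gamma)$ is the energy of a convergent ML fixed point. This point is admissible if $\Psi=\Phi$ and the parameters are regular.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:null}
The solutions $\phi_0(\gamma)=F_{0,\gamma}(A_0)$ and $\phi_m(\gamma)=F_{0,\gamma}(A_{\rm s})$ exist. If $\lambda_t=0$, then $\Phi^{\rm inf}=\phi_m$. If $\lambda_m=\lambda_t=0$, then $\Phi^{\rm inf}=\phi_0$. If $A_{\rm s}>A_0$, then $\phi_m(\gamma)>\phi_0(\gamma)$ for every $\gamma>0$.
\end{corollary}

\begin{proof}
When $\lambda_t=0$, every ML fixed point has $q_3=q_4=0$, so case (a) always holds. Thus $\Phi^{\rm inf}$ solves \eqref{eq:ode}, an equation that does not involve $\lambda_m$ or $\lambda_t$. The strict inequality holds near zero by continuity, and it persists by Lemma~\ref{lem:flow}.
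\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Let $\Gamma$ be the set of weights in $(0,\gamma]$ at which (b) holds for $\Phi$. If $\Gamma$ is empty, then $\Phi(\gamma)=\phi_m(\gamma)$, which is the term $\gamma'=0$ of \eqref{eq:value}. Otherwise $\Phi$ solves \eqref{eq:ode} between $\sup\Gamma$ and $\gamma$. By continuity of the flow, $\Phi(\gamma)$ is the limit of $F_{\gamma',\gamma}(\Phi(\gamma'))$ as $\gamma'\to\sup\Gamma$ within $\Gamma$. On $\Gamma$ we have $\Phi\le E_{\rm ML}$, and this proves the upper bound.

The term $\gamma'=0$ is reached by Theorem~\ref{th:curr}, and the other terms are reached in Appendix~\ref{app:amp}. In $\cR_0\cup\cR_m$ we have $r^\star_3=r^\star_4=0$, so no fixed point is admissible.
\end{proof}

\section{An optimal curriculum}

The \emph{$(J,\delta)$-curriculum} starts from $\sigma^0=\sigma^{\rm s}$. For $j=1,\dots,J$, it obtains $\sigma^j$ from $\sigma^{j-1}$ by a $\delta$-local search on $H_{\gamma_j}$, where $\gamma_j=j\gamma/J$. It outputs $\sigma^J$. Its updates use neither the priors nor any Onsager correction.

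\begin{theorem}\label{th:curr}
Fix $\gamma,\varepsilon>0$. If $J$ is large enough and then $\delta$ is small enough, the curriculum satisfies $H_\gamma(\sigma^J)\ge\phi_m(\gamma)-\varepsilon$ w.h.p. In $\cR_t$ the same holds with $\phi_m(\gamma)$ replaced by a number $\phi_t(\gamma)>\phi_m(\gamma)$ that does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Fix $J$ and put $\tau=\gamma/J$. Let $N\to\infty$ and then $\delta\to0$. By Lemma~\ref{lem:hess} and compactness, the sequence $(Y_m(\sigma^j),Y_t(\sigma^j))_{j\le J}$ approaches the set of sequences $(a_j,b_j)$ that lie in a fixed bounded region and satisfy, with $E_j=a_j+\gamma_jb_j$,
\[
(a_0,b_0)=(A_{\rm s},B_{\rm s}),\qquad a_j\le A_{\rm s},\qquad E_{j+1}\ge E_j+\tau b_j,\qquad K(\gamma_j,a_j,b_j)\ge0\quad(j\ge1).
\]
It suffices to bound $E_J$ for such sequences.

We first compare them with the flow. Let $\phi$ solve \eqref{eq:ode} on $[\gamma_*,\gamma]$, where $\gamma_*>0$. Let $j_*$ be the first positive index with $\gamma_{j_*}\ge\gamma_*$, and put $d_j=\phi(\gamma_j)-E_j$ for $j\ge j_*$. Suppose $d_j\ge0$. Since $K$ increases with $A$, we have $b_j\ge\beta(\gamma_j,\phi(\gamma_j))=\phi'(\gamma_j)$. Hence $d_{j+1}\le d_j+o(\tau)$, uniformly in $j$ as $\tau\to0$. If $d_j<0$, then $d_{j+1}\le C\tau$. Together these give
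\begin{equation}\label{eq:track}
E_J\ge\phi(\gamma)-\max(d_{j_*},0)-o_{\tau\to0}(1).
\end{equation}

Next, $E_j\ge A_{\rm s}+\gamma_jB_{\rm s}$ for all $j$. This is clear for $j\le1$. If it holds for some $j\ge1$, then $b_j=(E_j-a_j)/\gamma_j\ge B_{\rm s}$, so it holds for $j+1$.

Taking $\phi=\phi_m$ and $\gamma_*$ small in \eqref{eq:track} now proves the first claim. In $\cR_t$, Lemma~\ref{lem:flow} gives $\phi_m(\gamma_*)=A_{\rm s}+\gamma_*z_++o(\gamma_*)$, while $B_{\rm s}>z_+$. Fix $\gamma_*<\gamma$ such that $A_{\rm s}+\gamma_*B_{\rm s}>\phi_m(\gamma_*)$, and apply \eqref{eq:track} to $\phi_t=F_{\gamma_*,\,\cdot\,}(A_{\rm s}+\gamma_*B_{\rm s})$. This solution stays strictly above $\phi_m$.
\end{proof}

\section{Optimal transitions with the joint loss}

We now show that a first-order algorithm cannot reach a small training loss without learning.

\begin{theorem}\label{th:thresholds}
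Fix $\rho\in(0,\infty)$. The energy and the overlaps of the output of any first-order algorithm satisfy
\begin{align}
\lambda_m\,q_1q_2+\gamma\lambda_t\,q_1q_3q_4&\ge H_\gamma(\hat\sigma)-\phi_0(\gamma)-o(1),\label{eq:cert1}\\
\gamma\lambda_t\,q_1q_3q_4&\ge H_\gamma(\hat\sigma)-\phi_m(\gamma)-o(1).\label{eq:cert2}
\end{align}
Moreover, there are $\varepsilon,c>0$, depending only on the parameters and $\rho$, such that every first-order algorithm with $H_\gamma(\hat\sigma)\ge\Phi(\gamma)-\varepsilon$ w.h.p.\ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item in $\cR_0$, all four overlaps are $o(1)$;
\item in $\cR_m$, $q_1q_2\ge c$ w.h.p., and $q_3,q_4$ are $o(1)$;
\item in $\cR_t$, $q_1q_3q_4\ge c$ w.h.p.
\end{enumerate}
Statements (i)--(iii) also hold for the curriculum, with $J$ large and then $\delta$ small.
\end{theorem}

\begin{proof}
Delete the tensor spike from the data. An informed algorithm for the remaining data can add the spike back to each answer, and so it can simulate the given algorithm. By Corollary~\ref{cor:null},
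\[
H_\gamma(\hat\sigma)-\gamma\lambda_tq_1q_3q_4\le\phi_m(\gamma)+o(1).
\]
This is \eqref{eq:cert2}. Deleting both spikes gives \eqref{eq:cert1}.

The overlaps claimed to vanish in (i) and (ii) do so by Lemma~\ref{lem:bayes}. In $\cR_m$ we have $\Phi(\gamma)=\phi_m(\gamma)>\phi_0(\gamma)$. Taking $\varepsilon$ equal to half this gap in \eqref{eq:cert1} proves (ii). In $\cR_t$, Theorem~\ref{th:curr} gives $\Phi(\gamma)\ge\phi_t(\gamma)>\phi_m(\gamma)$, and \eqref{eq:cert2} proves (iii) in the same way. These arguments use only that the energy is at least $\phi_m(\gamma)-\varepsilon$, respectively $\phi_t(\gamma)-\varepsilon$. They therefore apply to the curriculum.
\end{proof}

For example, take any point of $\cR_m$ at which ML-AMP has zero overlap. Every first-order algorithm that shares this failure has a loss larger than that of the curriculum by a constant times $N$.

\section{Failure of exact minimization}

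Theorem~\ref{th:thresholds} is not a consequence of good behavior of the global optimum. Put $\omega_e=\sum_{k\in e}\sqrt{\alpha_k}$.

\begin{theorem}\label{th:erm}
There is a universal constant $c_0>0$ such that, if
\begin{equation}\label{eq:erm}
\sqrt{\frac{\omega_m\omega_t}{\gamma\Delta_m}}+\omega_t\sqrt{\frac{\alpha_4}{\Delta_t}}\le c_0,
\end{equation}
then all four overlaps of every global minimizer of $\mathcal L_\rho$ are $o(1)$.
\end{theorem}

For any $\Delta_m>0$, condition \eqref{eq:erm} holds when $\Delta_t$ is large and $\rho$ is small. It also holds in part of $\cR_t$. To see this, fix $\alpha_2,\alpha_3$ and $\Delta_m<\sqrt{\alpha_2}$, and take $\Delta_t=\delta_c/2$. Then $\alpha_4/\Delta_t=O(\sqrt{\alpha_4})$, so it suffices to take $\alpha_4$ small and then $\rho$ small.

\begin{proof}
Put $w_m=1$, $w_t=\gamma$ and $H^0=\sum_ew_eZ_e/\sqrt N$. For fixed $\varepsilon>0$ let $\cS_\varepsilon=\{\sigma\in\cS:H^0(\sigma)\ge\max H^0-\varepsilon\}$. Let $Z'_e$ be an independent copy of $Z_e$. For $\theta>0$,
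\[
\max_\cS H^0-\varepsilon+\theta\max_{\cS_\varepsilon}Z'_e/\sqrt N\le\max_\cS\big(H^0+\theta Z_e'/\sqrt N\big).
\]
The function on the right has the law of $H^0$ with $w_e$ replaced by $\sqrt{w_e^2+\theta^2}\le w_e+\theta^2/(2w_e)$. The Sudakov--Fernique inequality gives $\E\max_\cS Z_e/\sqrt N\le\omega_e$. All these maxima concentrate, the one over $\cS_\varepsilon$ conditionally on $H^0$. Optimizing over $\theta$ gives
\[
\E\Big[\max_{\cS_\varepsilon}Z'_e/\sqrt N\,\Big|\,H^0\Big]\le\sqrt{2\omega_e\varepsilon/w_e}+o(1).
\]

Let $k\in e$. The process $\sigma\mapsto\sqrt{N_k}\,|q_k(\sigma)|-\sqrt{2/\pi}$ is centered and independent of $H^0$. Its increments are sub-Gaussian for the metric $(2-2|\ip{\sigma_k}{\sigma'_k}|)^{1/2}$, which is at most the canonical metric of $Z'_e$. By Talagrand's comparison theorem \cite[Section 8.6]{Ver}, its expected supremum over any set is at most a universal constant times that of $Z'_e$. Gaussian concentration then gives
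\begin{equation}\label{eq:width}
\max_{\cS_\varepsilon}|q_k|\le C\sqrt{\frac{\omega_e\,\varepsilon}{\alpha_kw_e}}+o(1),
\end{equation}
with $C$ universal. Use this with $e=t$ for $k=1,3$ and with $e=m$ for $k=2$, and use $|q_4|\le1+o(1)$. We obtain $\max_{\cS_\varepsilon}S(q)\le C^2c_0\varepsilon+o(1)$. Choose $c_0=1/(3C^2)$.

Let $\hat\sigma$ maximize $H_\gamma=H^0+S(q)$. By \eqref{eq:width}, a maximizer of $H^0$ has overlaps $o(1)$. Hence $\max H^0-H^0(\hat\sigma)\le S(q(\hat\sigma))+o(1)$. So if $\hat\sigma\in\cS_\varepsilon$ w.h.p., then $\hat\sigma\in\cS_{\varepsilon/2}$ w.h.p. The hypothesis holds for a large constant $\varepsilon$, and therefore for every $\varepsilon>0$. Now \eqref{eq:width} finishes the proof.
\end{proof}

\section{Conclusion}

What the joint loss teaches depends on how far it is minimized. An optimizer that stops short of the algorithmic limit can miss the signal, and so can the exact minimizer. Every first-order algorithm at the algorithmic limit has the Bayes thresholds, whatever the weight of the tensor. Below the tensor threshold, learning the matrix first is an optimal way to minimize the joint loss itself.

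The scope of the results is as follows. The upper bounds concern $o(N)$ gradient queries and not all polynomial-time algorithms. We do not determine where gradient descent at a fixed weight stops when it starts at random. In $\cR_t$, Theorem~\ref{th:thresholds} covers the three factors of the tensor and makes no claim about $v^\star$, and our optimal algorithm there uses message passing before the curriculum. Finally, we do not know whether the conclusion of Theorem~\ref{th:erm} can hold outside $\cR_0$ at $\rho=1$.

\appendix

\section{Structure of first-order algorithms}

\subsection{The noise on the span of the queries}

We use Gaussian conditioning, in the spirit of \cite{Bol}. Write $\sigma^{k\leftarrow h}$ for $\sigma$ with its $k$th component replaced by $h$.

\begin{lemma}\label{lem:span}
Consider a first-order algorithm, possibly informed. There are $n=o(N)$ and random subspaces $\R s_k=V_{k,1}\subset\dots\subset V_{k,n}$, with $\dim V_{k,j}=j$, such that $V=\prod_kV_{k,n}$ contains the queries and the output. Let $P_j$ denote the projection on $V_{k,j}$ in each component. For $k\in e$ there are random maps $\ell_{k,e}:V\to s_k^\perp$, multilinear in $(\sigma_l)_{l\in e\setminus k}$, with the following properties. The errors are uniform over bounded $\sigma,\sigma'\in V$ and bounded $h\in\R^{N_k}$.
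\begin{enumerate}[label=(\alph*)]
\item If $P_j\sigma_l=0$ for some $l\in e\setminus k$ and $j<n$, then $P_{j+1}\ell_{k,e}(\sigma)=0$.
\item $\ip{\ell_{k,e}(\sigma)}{\ell_{k,e'}(\sigma')}=\alpha_k\,1_{e=e'}\prod_{l\in e\setminus k}\ip{\sigma_l}{\sigma'_l}+o(1)$.
\item $Z_e(\sigma^{k\leftarrow h})/\sqrt N=\ip h{\ell_{k,e}(\sigma)}+\sum_{l\in e\setminus k}\ip{\sigma_l}{\ell_{l,e}(\sigma^{k\leftarrow P_nh})}+o(1)$.
\item If $\zeta$ is a unit vector determined by the seed, then $\ip\zeta{\ell_{k,e}(\sigma)}=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the signals and the seed. In each component, apply Gram--Schmidt to the signal, the successive queries and the output. When a vector adds no new direction, choose one by a fixed rule. This gives orthonormal vectors $p_{k,1},\dots,p_{k,n}$. At step $j$, once the $p_{k,j}$ are chosen, reveal all the vectors $Z_e((p_{l,i_l})_{l\in e\setminus k},\cdot)$ with $\max_li_l\le j$. They determine the answer to every query in $\prod_kV_{k,j}$.

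The new information at step $j$ consists of two kinds of data:
\begin{itemize}
\item the vectors $g_{k,e,\mathbf i}=(I-P_j)Z_e((p_{l,i_l})_{l\in e\setminus k},\cdot)$, for $\mathbf i=(i_l)_{l\in e\setminus k}$ with largest index $j$;
\item the scalars $Z_e((p_{l,i_l})_{l\in e})$ whose largest index is $j$ and occurs at least twice.
\end{itemize}
These are projections of the noise on subspaces that are determined by the past, mutually orthogonal, and orthogonal to everything revealed before. Given the past, they are therefore independent standard Gaussians in those subspaces. Add to each $g_{k,e,\mathbf i}$ an independent standard Gaussian vector of $V_{k,j}$. The resulting vectors $\tilde g_{k,e,\mathbf i}$ are independent with law $\mathsf N(0,I_{N_k})$.

With $\sigma_{l,i}=\ip{\sigma_l}{p_{l,i}}$, define
\[
\ell_{k,e}(\sigma)=\frac1{\sqrt N}\sum_{\mathbf i}g_{k,e,\mathbf i}\prod_{l\in e\setminus k}\sigma_{l,i_l},
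\]
and define $\tilde\ell_{k,e}$ in the same way from $\tilde g$. Property (a) is immediate.

An array of order at most three and side $n$, whose entries are independent standard Gaussians or zero, has expected multilinear operator norm $O(\sqrt n)=o(\sqrt N)$. Applied to the coordinates of the added vectors, this gives $\tilde\ell-\ell=o(1)$ uniformly. For (c), the part $(I-P_n)h$ contributes exactly $\ip{(I-P_n)h}{\ell_{k,e}(\sigma)}$. Expand the remaining part in the bases $p$. The terms with a unique largest index, grouped by the position of that index, give the rest of the right side of (c). The other terms involve the array of scalars above, so their sum is $o(1)$.

Finally, fix unit coordinate vectors in $\R^n$. By Bernstein's inequality and the Gaussian tail bound, (b) and (d) hold for $\tilde\ell$ within $\varepsilon$, except with probability $2e^{-c\varepsilon^2N}$. The errors are multilinear in at most four vectors of $\R^n$. A union bound over $1/8$-nets, of total size $e^{O(n)}$, makes them uniform.
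\end{proof}

Define the \emph{cavity fields}
\[
b_{k,e}(\sigma)=\ell_{k,e}(\sigma)+\lambda_e\,q_{e\setminus k}(\sigma)\,s_k .
\]

\subsection{Gapped critical points follow state evolution}

We allow general weights in this subsection. Let $H=\sum_ew_eY_e$ with $w_e\ge0$, and keep only the indices $k$ that lie in a modality of positive weight. Put $\Xi_{kl}=\sum_{e\ni k,l}w_e^2$ for $k\ne l$, and $\Xi_{kk}=0$. For $H=H_\gamma$ this is the earlier matrix. Let $b_k=\sum_{e\ni k}w_eb_{k,e}$.

\begin{definition}
A vector $\mu$ is \emph{stable} if $\mu\ge\alpha/f+\Xi f$ for some vector $f>0$. It is \emph{gapped} if all these inequalities can be made strict.
\end{definition}

The inequalities confine $f$ to a compact set. Hence stability is a closed condition, jointly in $\mu$ and the positive weights.

\begin{proposition}\label{prop:gapped}
Let $\mu$ be gapped. There is $f>0$ such that $\mu=\alpha/f+\Xi f$ and $M=\operatorname{diag}(f_k^2/\alpha_k)\Xi$ has spectral radius less than one. Moreover, there is a constant $C$, independent of the algorithm, such that uniformly over $\sigma\in V\cap\cS$,
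\[
\max_k\Big\|\sigma_k-\frac{f_k}{\alpha_k}b_k(\sigma)\Big\|\le C\max_k\|\nabla_kH(\sigma)-\mu_k\sigma_k\|+o(1).
\]
\end{proposition}

\begin{proof}
Take $f^0$ with $\mu>\alpha/f^0+\Xi f^0$. The iterates of $f^0$ under the monotone map $f\mapsto\alpha/(\mu-\Xi f)$ decrease to a fixed point $f$ with $0<f<f^0$. The vector $v=f^0-f$ satisfies
\[
(\Xi v)_k<\frac{\alpha_k}{f_k}-\frac{\alpha_k}{f^0_k}<\frac{\alpha_kv_k}{f_k^2}.
\]
Thus $Mv<v$, which proves the first claim.

Define operators $D$ and $L$ on $\prod_k\R^{N_k}$ by
\[
(Dh)_l=\frac{f_l}{\alpha_l}h_l,\qquad (Lh)_l=\sum_{e\ni l}w_e\sum_{k\in e\setminus l}\ell_{l,e}(\sigma^{k\leftarrow P_nh_k}).
\]
By Lemma~\ref{lem:span}(c), $\nabla H(\sigma)=b+L^*\sigma+o(1)$. By (b), $(L^*Db)_k=(\Xi f)_k\sigma_k+o(1)$. Since $\mu=\alpha/f+\Xi f$, these combine to give
\[
\big(\nabla_kH(\sigma)-\mu_k\sigma_k\big)_k=-(D^{-1}-L^*)(\sigma-Db)+o(1).
\]
It remains to show that w.h.p.\ $I-DL$ has a bounded inverse, uniformly in $\sigma$.

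Use the norm $|h|^2=\sum_k(\alpha_kv_k/f_k^2)\|h_k\|^2$. By (b),
\[
\|(Lh)_l\|^2\le\alpha_l\sum_k\Xi_{lk}\|h_k\|^2+C\sum_k\ip{h_k}{\sigma_k}^2+o(1)\|h\|^2 .
\]
Multiply by $v_l/\alpha_l$, sum over $l$ and use $Mv<v$. For a constant $\vartheta<1$, w.h.p.,
\[
|DLh|^2\le\vartheta|h|^2+C\sum_k\ip{h_k}{\sigma_k}^2 .
\]
So $DL$ is a contraction up to a term of finite rank. We control that term using the triangular structure in (a).

Let $h=DLh+\eta$, and set $P_0=0$ and $P_{n+1}=I$. By (a) and $\ell_{k,e}\perp s_k$, we have $P_{j+1}h=P_{j+1}(DLP_jh+\eta)$ for $0\le j\le n$. With $U_j=|P_jh|^2$, this gives
\[
U_{j+1}\le\vartheta'U_j+C\sum_k\ip{P_jh_k}{\sigma_k}^2+C|\eta|^2
\]
for some $\vartheta'<1$. Fix $k$ and let $X_j=\sum_{i\le j}|\sigma_{k,i}h_{k,i}|$, so that $X_j\le\|P_jh_k\|$. For any $\varepsilon>0$,
\[
\ip{P_jh_k}{\sigma_k}^2\le X_j^2\le2\sum_{i\le j}|\sigma_{k,i}h_{k,i}|X_i\le\varepsilon\|P_jh_k\|^2+\frac1\varepsilon\sum_{i\le j}\sigma_{k,i}^2\|P_ih_k\|^2 .
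\]
Choose $\varepsilon$ so small that the total coefficient of $U_j$ stays below one. Since $U_j\le U_{j+1}$, that term can be absorbed, and we get
\[
U_{j+1}\le C|\eta|^2+C\sum_{i\le j}\Big(\sum_k\sigma_{k,i}^2\Big)U_i .
\]
The weights in parentheses sum to at most $4$. The discrete Gr\"onwall inequality yields $|h|^2=U_{n+1}\le Ce^{4C}|\eta|^2$.
\end{proof}

\subsection{An upper bound on the overlaps}

\begin{lemma}\label{lem:bayes}
For regular parameters, every uninformed first-order algorithm satisfies $q_k(\hat\sigma)^2\le r^\star_k+o(1)$.
\end{lemma}

\begin{proof}
Let $\mathsf J$ be the Jacobian of $\mathsf T$ at $r^\star$. It has nonnegative entries. For small $\varepsilon>0$, the vector $\bar r=r^\star+\varepsilon(I-\mathsf J)^{-1}\one$ satisfies $\mathsf T(\bar r)<\bar r$.

Repeat the construction of Lemma~\ref{lem:span}, but leave the signals out of the Gram--Schmidt procedure. At step $j$, first reveal the numbers $s_{k,j}=\ip{s_k}{p_{k,j}}$, and then reveal the new projections of the data. The signal parts of the new scalars are known. The new vectors in component $k$ are projections of
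\[
c_{e,\mathbf i}\,s_k+\tilde g_{k,e,\mathbf i}/\sqrt N,\qquad c_{e,\mathbf i}=\lambda_e\prod_{l\in e\setminus k}s_{l,i_l}.
\]
Through step $j$, the numbers $c_{e,\mathbf i}^2$ sum to $\partial_k\psi(r^j)$, where $r^j_l=\|P_js_l\|^2$.

Let $\chi_k(\theta)=\theta s_k+W_k(\theta)/\sqrt N$, with independent standard Brownian motions $W_k$. Consider a family of observations $c_as_k+\tilde g_a/\sqrt N$ with known $c_a$. Its $c$-weighted sum is sufficient for $s_k$, and has the law of an increment of $\chi_k$ of length $\sum_ac_a^2$. The family can therefore be sampled from such an increment. Stop the process at the first step with $r^j\not\le\bar r$, before the data of that step are revealed. The stopped process can be simulated from the paths of $\chi_k$ on $[0,\partial_k\psi(\bar r)]$ and at most $n$ adaptive linear measurements of each $s_k$.

Given these paths, $s_k$ is the sum of a mean with squared norm $\mathsf T_k(\bar r)+o(1)$ and an isotropic Gaussian vector with variance at most $1/N_k$ per coordinate. The measured coordinates of the latter are independent, so their squares sum to $o(1)$. Thus $r^j\le\mathsf T(\bar r)+o(1)$ up to and including the last step, and w.h.p.\ the process is never stopped. Since $q_k(\hat\sigma)^2\le r^n_k$, letting $\varepsilon\to0$ proves the lemma.
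\end{proof}

\section{Stability analysis}\label{app:stab}

\subsection{Local maxima are stable}

The next lemma holds for general weights. Its proof follows Subag \cite{Sub}.

\begin{lemma}\label{lem:hess}
If $\mu$ is not stable, then there is $\delta>0$ such that w.h.p.\ no $\delta$-local maximum has multipliers within $\delta$ of $\mu$. The vector \eqref{eq:mu} is stable if and only if $A>0$, $B>z_+$ and $K(\gamma,A,B)\ge0$. It is gapped if and only if, in addition, $K>0$.
\end{lemma}

\begin{proof}
By closedness, $\mu+a\one$ is not stable for some $a>0$. Fix $\sigma\in\cS$ and condition on the signals. On $\prod_k\{\sigma_k,s_k\}^\perp$, the form $\nabla^2H(\sigma)$ is a symmetric block matrix $W$. Its entries are independent up to symmetry, centered and Gaussian, with variance $\Xi_{kl}/N$ in block $(k,l)$.

We use the global law for such matrices \cite{AEKN}. The eigenvalue counting measure of $W-\operatorname{diag}(\mu)$, divided by $N$, converges to $\sum_k\varrho_k$. Here $\varrho_k$ is a positive measure of mass $\alpha_k$, and the transforms $f_k(z)=\int(z-x)^{-1}\varrho_k(dx)$ satisfy
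\[
\alpha/f(z)=z\one+\mu-\Xi f(z),\qquad \operatorname{Im}z>0 .
\]
If every $\varrho_k$ were supported in $(-\infty,a/2]$, then $f(a)>0$ would show that $\mu+a\one$ is stable. So the limit has mass in $(a/2,\infty)$.

A normalized Lipschitz linear statistic of the eigenvalues is $O(1/N)$-Lipschitz in the underlying standard Gaussians. Hence at least five eigenvalues exceed $a/4$, except with probability $e^{-cN^2}$. Take a union bound over a net of $\cS$ of size $e^{O(N)}$, fine enough that w.h.p.\ $\nabla^2H$ changes by at most $a/8$ between a point and the nearest point of the net. A space of dimension five meets every tangent space of $\cS$ nontrivially. The first claim follows for any $\delta<a/16$.

For the second claim put $f=f_1$, $z=B-\gamma f$ and $g_k=\gamma f_k$. The four stability inequalities read
\[
A+\gamma B\ge\frac1f+f_2+\gamma(g_3+g_4),\qquad A-f\ge\frac{\alpha_2}{f_2},\qquad z\ge\frac{\alpha_3}{g_3}+g_4,\qquad z\ge\frac{\alpha_4}{g_4}+g_3 .
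\]
If the last two are solvable, monotone iteration gives a least solution, and it satisfies both with equality. With $p=g_3g_4$, the equalities say that $zg_k=\alpha_k+p$ and $z^2p=(\alpha_3+p)(\alpha_4+p)$. A positive solution exists exactly when $z\ge z_+$, and the smaller root $p$ gives $g_3+g_4=G(z)$. The least choice of $f_2$ is $\alpha_2/(A-f)$. So stability is equivalent to $K\ge0$.

Strict inequalities give $K>0$. Conversely, if $K>0$, then $A$ and $B$ can both be lowered without losing stability, so $\mu$ is gapped.
\end{proof}

\subsection{The two kinds of marginal points}

The function $G$ is the value of the convex program above, so it is convex and decreasing. Its formula shows that $G'(z)\to-\infty$ as $z\downarrow z_+$. The maximizer $f$ in \eqref{eq:K} is therefore unique, interior and nondegenerate, and $K$ is smooth. At this maximizer put
\[
z=B-\gamma f,\qquad \nu=\frac{\alpha_2}{(A-f)^2},\qquad \kappa=-G'(z).
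\]
Stationarity in $f$ reads $f^{-2}=\nu+\gamma^2\kappa$. The envelope theorem gives
\[
\partial_AK=1+\nu,\qquad \partial_BK=\gamma(1+\kappa),\qquad \partial_\gamma K=R(z)+\gamma f(1-\kappa).
\]
Substituting $1/f=f(\nu+\gamma^2\kappa)$ in \eqref{eq:K} gives the identity
\begin{equation}\label{eq:euler}
K=(1-\nu)A+\gamma\,\partial_\gamma K .
\end{equation}

Fix $\gamma$ and $E>\gamma z_+$. The function $B\mapsto K(\gamma,E-\gamma B,B)$ is strictly concave, because the expression in \eqref{eq:K} is then strictly concave in $(f,B)$. It tends to $-\infty$ at both ends of $(z_+,E/\gamma)$, and its derivative is $\gamma(\kappa-\nu)$. Its maximum $\bar K(\gamma,E)$ is a $C^1$ function, and $\cD=\{\bar K>0\}$. The stable values of $B$ form an interval.

We call a point with $K=0$ \emph{lower} if $\kappa>\nu$ and \emph{upper} if $\kappa\le\nu$. At a lower point, $(\gamma,E)\in\cD$ and $B=\beta(\gamma,E)$. An upper point is the right end of the stable interval. If $\kappa=\nu$, that interval is a single point.

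\begin{lemma}\label{lem:upper}
At an upper point, $\nu>1$ and $\partial_\gamma K>0$. Moreover, suppose that $\bar K(\gamma_0,E(\gamma_0))=0$ and that the left derivative of $E$ at $\gamma_0$ is the unique stable value of $B$. Then $\bar K(\gamma,E(\gamma))<0$ for $\gamma$ slightly below $\gamma_0$.
\end{lemma}

\begin{proof}
If $\kappa\le\nu\le1$, then \eqref{eq:euler} gives $K\ge\gamma R(z)>0$. So $\nu>1$ at an upper point, and $\gamma\,\partial_\gamma K=(\nu-1)A>0$. In the second statement the stable point has $\kappa=\nu$. By the envelope theorem, the left derivative of $\bar K(\gamma,E(\gamma))$ at $\gamma_0$ is $\partial_\gamma K+(E'-B)\,\partial_AK=\partial_\gamma K>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The statements about $\cD$ and $\beta$ follow from $\partial_AK>0$ and the implicit function theorem at lower points. They imply the statements about pairs of solutions.

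Suppose that a solution leaves $\cD$ at a finite $\gamma_0$. Since $z_+<E'<E/\gamma$, it has a limit there. Every limit point of $E'$ is a stable value of $B$, by closedness. Hence $\bar K(\gamma_0,E(\gamma_0))=0$, and $E'$ converges to the unique stable value. This contradicts Lemma~\ref{lem:upper}.

For the last claim, fix $B>z_+$ and use $f=E_0/A_0$ in \eqref{eq:K}, with $A=E-\gamma B$. As $(\gamma,E)\to(0,E_0)$ the expression tends to $E_0-A_0^2/E_0>0$. So eventually $z_+<\beta\le B$.
\end{proof}

\section{Proof of Proposition~\ref{prop:alt}}\label{app:alt}

Fix the informed or the uninformed class. Call $(A,B,q)\in\R^6$ \emph{attainable} if, for each of its neighborhoods, some algorithm in the class puts $(Y_m(\hat\sigma),Y_t(\hat\sigma),q(\hat\sigma))$ in that neighborhood with probability not tending to zero. The set $\cC$ of attainable points is compact. By a covering argument, every algorithm lands within $o(1)$ of $\cC$. Therefore
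\[
\Psi(\gamma)=\max_\cC\,(A+\gamma B).
\]
In particular $\Psi$ is convex and continuous, and $\Psi(0)=A_{\rm s}$. If all maximizers at $\gamma$ have the same $B$, then $\Psi'(\gamma)=B$.

\myparagraph{Step 1: maximizers are stable, and gapped maximizers are ML fixed points.} Let $\pi=(A,B,q)$ be a maximizer at $\gamma>0$, and fix a small $\delta$. Take an algorithm that lands much closer to $\pi$ than $\delta^3$, with probability not tending to zero. If its output is that close and is not a $\delta$-local maximum, one more step gives energy above $\Psi(\gamma)+c\delta^3/2$. This has vanishing probability. So, with probability not tending to zero, the output is a $\delta$-local maximum close to $\pi$. By Lemma~\ref{lem:hess}, the multipliers \eqref{eq:mu} of $\pi$ are stable.

If they are gapped, Proposition~\ref{prop:gapped} gives $\hat\sigma_k=(f_k/\alpha_k)b_k(\hat\sigma)+O(\delta)+o(1)$ on this event. Take norms and inner products with $s_k$, and let $\delta\to0$. By Lemma~\ref{lem:span}(b), $q$ and $f$ solve \eqref{eq:ml}. Lemma~\ref{lem:span}(c) gives
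\begin{equation}\label{eq:energy}
H_\gamma(\sigma)=S(q(\sigma))+\sum_k\sum_{e\ni k}w_e\ip{\sigma_k}{\ell_{k,e}(\sigma)}+o(1),\qquad (w_m,w_t)=(1,\gamma),
\end{equation}
so $\Psi(\gamma)=S(q)+\sum_kf_k\partial_k\xi(\one)$. The equations for $k=2,3$ give $q_1q_2\ge0$ and $q_1q_3q_4\ge0$. It follows that $(|q_k|)_k$ solves \eqref{eq:ml} with the same $f$ and the same energy. It is convergent by Proposition~\ref{prop:gapped}. In the uninformed regular case it is admissible by Lemma~\ref{lem:bayes}. Thus (b) holds.

If no maximizer at $\gamma$ is gapped or upper, then all of them are lower, and (a) holds. Both gapped and lower points give $(\gamma,\Psi(\gamma))\in\cD$. It remains to prove that no maximizer is upper.

\myparagraph{Step 2: every maximizer has $A\ge\sqrt{\alpha_2}$.} Let $B^*=\max_\cC B$. It suffices to find a point of $\cC$ with $B=B^*$ and $A\ge\sqrt{\alpha_2}$. We may replace $\hat\sigma_2$ by the direction of $\nabla_2Y_m(\hat\sigma)$. So we need outputs with $Y_t$ close to $B^*$ and with $\|\nabla_2Y_m\|$ not much below $\sqrt{\alpha_2}$. Consider $H=Y_t$, whose multipliers are $(B,B,B)$.

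Suppose that $(B^*,B^*,B^*)$ is gapped. The argument of Step 1 gives outputs with $Y_t$ close to $B^*$ and $\hat\sigma_1=f_1b_{1,t}(\hat\sigma)+O(\delta)+o(1)$. By Lemma~\ref{lem:span}(b) and (c), $\nabla_2Y_m=b_{2,m}(\hat\sigma)+O(\delta)+o(1)$. Also $\|b_{2,m}\|^2\ge\alpha_2-o(1)$, as required.

Suppose that it is not gapped. Then no $B<B^*$ is stable. By Lemma~\ref{lem:hess}, a $\delta$-local search that queries only $Y_t$ approaches $B^*$ as $\delta\to0$. Its output is independent of $Z_m$, so again $\|\nabla_2Y_m\|^2\ge\alpha_2-o(1)$.

\myparagraph{Step 3: no maximizer is upper when $\gamma$ is large.} At an upper maximizer, the scalar $f$ in \eqref{eq:K} satisfies $f\le B/\gamma=O(1/\gamma)$. Step 2 then gives $\kappa\le\nu\le1+O(1/\gamma)$. Since $\kappa$ is bounded, $z$ stays away from $z_+$, and $R(z)\ge c>0$. By \eqref{eq:euler},
\[
K=(1-\nu)A+\gamma R(z)+\gamma^2f(1-\kappa)\ge c\gamma-O(1).
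\]
For large $\gamma$ this contradicts $K=0$.

\myparagraph{Step 4: no maximizer is upper.} The set of weights that have an upper maximizer is closed in $(0,\infty)$, and it is bounded by Step 3. Suppose it is nonempty. Let $\gamma_0$ be its largest element, with upper maximizer $(\bar A,\bar B)$. Take maximizers at weights $\gamma_i\downarrow\gamma_0$. By convexity they have $B\ge\bar B$. Their limit points are maximizers at $\gamma_0$, hence stable, so these have $B\le\bar B$. Thus the pairs $(A,B)$ converge to $(\bar A,\bar B)$. Each of them is gapped or lower.

Suppose infinitely many are gapped. By \eqref{eq:ml}, their vectors $f$ from Step 1 satisfy $\alpha_2/f_2\ge\sqrt{\alpha_2}$. A limit point $f$ satisfies the four stability relations at $(\gamma_0,\bar A,\bar B)$ with equality. Since $K=0$ there, $f_1$ is the maximizer in \eqref{eq:K}. Now $\bar A-f_1=\alpha_2/f_2\ge\sqrt{\alpha_2}$ gives $\nu\le1$, which contradicts Lemma~\ref{lem:upper}.

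So all but finitely many are lower, and $\kappa=\nu$ in the limit. The stable interval at $(\gamma_0,\Psi(\gamma_0))$ is then $\{\bar B\}$, and $\Psi'(\gamma_0)=\bar B$. Lemma~\ref{lem:upper} gives $\bar K(\gamma,\Psi(\gamma))<0$ just below $\gamma_0$. This contradicts Step 1. \qed

\section{Reaching the admissible fixed points}\label{app:amp}

Let $q$ be an admissible fixed point at a weight $\gamma'\in(0,\gamma]$, with energy $E$. The parameters then lie in $\cR_t$. We show how to reach energy $F_{\gamma',\gamma}(E)-\varepsilon$, which completes the proof of Theorem~\ref{th:value}. Below, $S$, $\xi$ and $\Xi$ are taken at weight $\gamma'$.

\myparagraph{The starting point lies in $\cD$.} Put $A=\lambda_mq_1q_2+f_1+f_2$ and $B=\lambda_tq_1q_3q_4+\gamma'(f_1+f_3+f_4)$, so that $E=A+\gamma'B$. By \eqref{eq:ml}, $\alpha_k/f_k=q_k\partial_kS+f_k\partial_k\xi(\one)$. Hence the multipliers \eqref{eq:mu} equal $\alpha/f+\Xi f$. A small move of $f$ in the direction $(I-M)^{-1}\one$ lowers every coordinate of $\alpha/f+\Xi f$. So the multipliers are gapped, and $(\gamma',E)\in\cD$.

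\myparagraph{Computing the cavity fields.} Suppose that, for each $l$,
\begin{equation}\label{eq:rep}
\sigma_l=\sum_{e\ni l}c_{l,e}\,b_{l,e}(\sigma')+c_l\zeta_l+o(1),
\end{equation}
where the coefficients are known constants and the $\zeta_l$ are uniform unit vectors from the seed. Lemma~\ref{lem:span}(b)--(d) gives the usual Onsager formula
\[
\nabla_kY_e(\sigma)=b_{k,e}(\sigma)+\Big(\sum_{l\in e\setminus k}\alpha_lc_{l,e}\prod_{i\in e\setminus\{k,l\}}\ip{\sigma_i}{\sigma'_i}\Big)\sigma'_k+o(1).
\]
One query therefore yields all the fields $b_{k,e}(\sigma)$ up to $o(1)$, and this can be repeated any fixed number of times.

\myparagraph{Spectral initialization.} As in \cite{MV}, we start message passing from singular vectors. The pair $(\sigma^{\rm s}_1,\sigma^{\rm s}_2)$ is a critical point of $Y_m$ up to $o(1)$. Its multipliers $(A_{\rm s},A_{\rm s})$ are gapped, as one sees by taking $f_k=\sqrt{\alpha_k}$. By Proposition~\ref{prop:gapped}, for $k=1,2$ the vector $\sigma^{\rm s}_k$ is a constant positive multiple of $b_{k,m}(\sigma^{\rm s})$, up to $o(1)$.

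By Lemma~\ref{lem:span}(b), the term $l=1$ in Lemma~\ref{lem:span}(c) for $e=t$ is then $o(1)$. The proof of Proposition~\ref{prop:gapped} thus applies unchanged to $Y_t$ on the indices $\{3,4\}$, with $\sigma_1^{\rm s}$ held fixed. The multipliers $(B_{\rm s},B_{\rm s})$ are gapped because $B_{\rm s}>z_+$. So for $k=3,4$ the vector $\sigma^{\rm s}_k$ is a constant positive multiple of $b_{k,t}(\sigma^{\rm s})$, up to $o(1)$.

This proves \eqref{eq:rep} for $\sigma=\sigma'=\sigma^{\rm s}$. It also shows that w.h.p.\ the product of the overlaps over each modality is positive. Changing the signs of $(s_1,s_2,s_3)$ or of $(s_3,s_4)$ changes neither the data nor the fields. We may therefore compute as if $q_k(\sigma^{\rm s})\to\sqrt{r^{\rm s}_k}$.

\myparagraph{Bayes steps.} Given $\sigma$ with limiting overlaps $\sqrt{r_k}$, take the next iterate to be the unit vector along
\[
\sum_{e\ni k}\lambda_e\sqrt{r_{e\setminus k}}\;b_{k,e}(\sigma)
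\]
in each component. Up to $o(1)$, this sum is $\partial_k\psi(r)s_k$ plus an orthogonal vector of squared norm $\alpha_k\partial_k\psi(r)$. The new squared overlaps are thus $\mathsf T(r)$. After finitely many steps they are as close to $r^\star$ as we wish. Since $q_k^2\le r^\star_k$, mixing each component with $\zeta_k$ gives a point of the form \eqref{eq:rep} whose overlaps are as close to $q$ as we wish. The limits in the next paragraph involve finitely many steps and depend continuously on these overlaps. We may therefore compute them with overlaps exactly $q$.

\myparagraph{ML steps.} Iterate $\sigma^{i+1}_k=(f_k/\alpha_k)\,b_k(\sigma^i)$. By \eqref{eq:ml} and Lemma~\ref{lem:span}(b), the norms remain $1$ and the overlaps remain $q$, up to $o(1)$. Up to the same error, the inner products $c^i_k=\ip{\sigma_k^{i+1}}{\sigma_k^i}$ satisfy
\[
1-c^{i+1}_k=\frac{f_k^2}{\alpha_k}\big(\partial_k\xi(\one)-\partial_k\xi(c^i)\big)\le\big(M(\one-c^i)\big)_k ,
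\]
where we used $1-ab\le(1-a)+(1-b)$ for $a,b\le1$. Since $q$ is convergent, $c^i\to\one$. By \eqref{eq:energy}, the energy of $\sigma^{i+1}$ is $S(q)+\sum_kf_k\partial_k\xi(c^i)+o(1)$, which approaches $E$.

\myparagraph{Raising the weight.} Normalize the last iterate, and run the curriculum from it on a fine grid between $\gamma'$ and $\gamma$. The proof of \eqref{eq:track} used only boundedness, stability and $E_{j+1}\ge E_j+\tau b_j$. It therefore applies with $\gamma_*=\gamma'$ and $\phi=F_{\gamma',\,\cdot\,}(E)$, and the final energy is at least $F_{\gamma',\gamma}(E)-\varepsilon$ w.h.p. The whole procedure runs in polynomial time and makes $O(\log^2N)$ queries. \qed

\end{document}
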